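# How Many Groupings Can a Linear Probe Retain?

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen representation can keep several candidate groupings open to supervision, but what does each candidate cost? In least-squares regression, independent groupings need separate dimensions. A classifier needs only correct signs and may err on many inputs. We show that it pays the same price, up to logarithmic factors. Consider $K$ independent groupings with $r$ equally likely cells each and random binary responses. If linear heads on one $d$-dimensional representation have advantage $v_k$ over chance on grouping $k$, then $\sum_k[rv_k^2-\Gamma]_+\le\Gamma d$. For hinge loss and cross-entropy, features and weights are arbitrary and $\Gamma$ is polylogarithmic in $dr$. For accuracy at normalized margin $\gamma$, it is polylogarithmic in $Kr/\gamma$. Merging cells attains the bound up to these factors. Under the same criteria, a probe whose head lies in the span of $m$ labeled feature vectors can serve only about $m/r$ groupings, fixed before any label is read. With $K=r$ and no evidence about the grouping, such probes need $r^{2-o(1)}$ labels to beat chance by a constant in hinge loss or at inverse-polynomial margin. When labels select the grouping, $O(r)$ suffice. Accuracy with no margin condition remains open.

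## 1 Introduction

Pretrained features are often frozen and read by a linear probe. Pretraining cannot know which inputs a later task will treat alike, so the features must keep several possibilities available. Anonymous (2026) isolates this problem in a regression model with two candidate groupings of $r$ cells. Selecting one before supervision creates a risk floor. Retaining both removes the floor and raises the linear dimension from $r$ to $2r-1$.

Is this retention cost unavoidable? In that analysis, commitment is part of the definition of the restricted learner, and the estimation cost is computed for particular readouts. For least squares, orthogonality rules out cheaper linear features. Classification leaves much more freedom. Scores may have any magnitude and may be badly wrong on a constant fraction of inputs. An accurate classifier's score need not even correlate with the label.

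Suppose an input lists $K$ attributes, each taking $r$ values. The label is an unknown binary function of one unknown attribute. A task takes $r+\log_2K$ bits to describe, and an input takes $K\log_2r$ bits. Arguments that count tasks or inputs certify no more than these description lengths. One-hot features use $Kr$ dimensions. The question is whether the true cost is closer to the sum of $K$ and $r$ or to their product.

We prove that it is the product, up to logarithmic factors. For convex classification losses, this holds for arbitrary real features and weights. For accuracy, we count predictions with a positive normalized margin, and only the logarithm of that margin enters. Beating chance by a constant is already as expensive, up to these factors, as predicting perfectly.

We obtain three results. An additive inequality determines which accuracy profiles fit in a given width (Thm. 1). Under the same criteria, it shows that probes fitted in the span of their training features behave as commitments to a list of groupings, which gives their label requirements at each input budget (Thm. 2). For accuracy with a margin, the product bound extends from groupings to general task priors on independent input blocks (Thm. 3).

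## 2 Related Work

Sign-rank measures the width needed for error-free linear classification (Ben-David et al., 2002; Forster, 2002). Our attribute model is two-step pointer chasing (Papadimitriou & Sipser, 1984). For $r\ge3$, the colorful Tverberg theorem of Dobbins et al. (2024) implies that error-free affine classification in this model needs width $K(r-1)$. Chornomaz et al. (2024) and Bindua et al. (2026) allow errors while requiring success under every input distribution. We allow constant error under one known distribution.

The closest learning result is due to Kamath et al. (2020). They bound approximate dimension under squared loss by spectral methods. Under zero-one loss they prove a linear bound for single-coordinate predictors, essentially our case $r=2$, with no margin condition. They also note, through Alman & Williams (2017), that strong explicit zero-one bounds would resolve open circuit questions. The hinge bounds of Daniely & Malach (2020) lose polynomial factors in the weight norm. Our hinge bound has no dependence on the norm, and our accuracy bound has logarithmic dependence. The passage from width to labels is the usual span argument (Warmuth & Vishwanathan, 2005; Kamath et al., 2020).

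Constant error also connects the problem to matrix rigidity. The classical explicit bounds tolerate a constant fraction of errors only at rank logarithmic in the matrix size (Friedman, 1993). Alman (2026) passed this limit, and CharRigid (2026) reaches squared-logarithmic rank over every fixed finite field. We obtain a nearly squared-logarithmic bound for signs of real matrices with a margin.

Several ingredients have earlier sources. Combining columns is a theme of the rigidity arguments above. Ben-Aroya et al. (2008) use hypercontractivity to show that short messages cannot predict many parities. Our rescaling of heads is a scatter estimator in the sense of Maronna (1976), related to Forster's transform and to outlier removal (Dunagan & Vempala, 2004). The term *spread* follows Frankston et al. (2021), and our label upper bound uses the moment readout of Anonymous (2026).

## 3 Method

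### 3.1 Separating stored information from linear readability

Throughout, $C,c>0$ denote absolute constants, logarithms are natural unless marked, and $[a]_+=\max\{a,0\}$. Let $X$ have a known distribution on a finite set $\mathcal X$. Candidate $k\in[K]$ is a grouping $g_k:\mathcal X\to\mathcal U_k$. Its tasks attach independent signs to the cells:

$$Y=h(g_k(X)),\qquad h\sim\mathrm{Unif}\{\pm1\}^{\mathcal U_k}.$$

Fix $r\ge2$ and numbers $1\le r_k\le r$. The candidates are *spread* if, for all $I\subseteq[K]$ and all cells $u_k$,

$$\Pr\big(g_k(X)=u_k\text{ for all }k\in I\big)\le\prod_{k\in I}r_k^{-1}.\tag{1}$$

This allows dependence. It holds whenever each cell of $g_k$ has probability at most $1/r_k$ given $g_1(X),\dots,g_{k-1}(X)$. In the *product model*, $X$ is uniform on $[r]^K$, $g_k(X)=X_k$, and $r_k=r$. Taking $K=2$ gives rows and columns.

A representation is any map $\phi:\mathcal X\to\mathbb R^d$, with $d\ge1$. Each task has a head $w_{k,h}\in\mathbb R^d$, which may be chosen with full knowledge of that task. The score is $Z=\langle w_{k,h},\phi(X)\rangle$. A bias counts as a constant feature.

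A *link* is a nondecreasing, 1-Lipschitz function $\psi:\mathbb R\to[-1,1]$. Averaging over $h$ and $X$ for fixed $k$, define the advantages

$$v_k^{\psi}=\big[\mathbb E\,Y\psi(Z)\big]_+,\qquad v_k^{\mathrm{hinge}}=\big[1-\mathbb E[1-YZ]_+\big]_+ .$$

These cover the usual criteria.

- **Accuracy with a margin.** For $\mathrm{clip}(z)=\max\{-1,\min\{z,1\}\}$, we have $\Pr(YZ\ge1)\le(1+v_k^{\mathrm{clip}})/2$. Unit features and heads of norm $B$ correspond to normalized margin $1/B$.
- **Brier loss.** For any link, including the logistic link $\tanh(z/2)$, we have $\mathbb E(Y-\psi(Z))^2\ge1-2v_k^\psi$.
- **Cross-entropy.** The tangent bound $\log_2(1+e^{-u})\ge[1-u/(2\log2)]_+$ shows that cross-entropy $1-v$ bits gives hinge advantage at least $v$ after rescaling the heads.

### 3.2 Which accuracy profiles fit in a given width?

**Theorem 1 (retention inequality).** For spread candidates, every representation and every choice of heads satisfy

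$$\sum_{k=1}^K\big[r_kv_k^2-\Gamma\big]_+\le\Gamma d\tag{2}$$

in each of the following cases.

(a) $v_k=v_k^\psi$ for a link $\psi$, all features obey $\|\phi(x)\|\le1$, all heads obey $\|w_{k,h}\|\le B$ with $B\ge1$, and

$$\Gamma=C\log^2(er)\,\log^3(eBKr).$$

(b) $v_k=v_k^{\mathrm{hinge}}$, features and heads are unrestricted, and

$$\Gamma=C\log^2(er)\,\log(edr).$$

Some subtraction is necessary in (2). In the product model, a single constant feature has advantage of order $r^{-1/2}$ on every candidate. Above this level, the inequality is attained by merging cells.

**Proposition 1 (coarsened retention).** In the product model, every profile $v\in[0,1]^K$ is met or exceeded, for both clip and hinge, with $B=2\sqrt{(K+1)r}$ and

$$d\le1+6r\sum_kv_k^2 .$$

The two bounds match within $O(\Gamma)$ whenever each nonzero target satisfies $rv_k^2\ge2\Gamma$.

Both parts of Thm. 1 draw one task from each candidate and study the product of their labels. For $t$ candidates in the product model, these products span $r^t$ dimensions. Heads on a shared representation combine more economically. Their *sum* is a single vector in $\mathbb R^d$, and Fourier characters turn this sum into a product of bounded predictions. Their *product* lies in the space of degree-$t$ forms, whose dimension is only $\binom{d+t-1}{t}$. App. B uses the first fact and App. C the second. Both lead to one moment bound, which App. A converts into (2).

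### 3.3 When freezing amounts to commitment

Work in the product model, and draw the true candidate $k^\star$ from any prior. Contexts $\mathcal C$ supply arbitrary evidence about $k^\star$. The responses, inputs, and learner randomness are mutually independent and independent of $(k^\star,\mathcal C)$. Define

$$p_{\mathrm{list}}(L)=\min_{|\mathcal L(\mathcal C)|\le L}\Pr\big(k^\star\notin\mathcal L(\mathcal C)\big).$$

This is the error of the best list of at most $L$ candidates chosen from contexts alone.

A *frozen linear learner* sees the contexts, any unlabeled inputs, and the $m\ge1$ iid inputs to be labeled. It chooses a feature map into any Hilbert space. It then reads the labels and returns any head in the span of the $m$ labeled feature vectors. This includes kernel ridge regression, support vector machines, $\ell_2$-regularized logistic regression, and gradient descent from zero, with no limit on width.

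Let $R^*(m)$ be the infimum of expected test loss over this class. We use either the hinge loss $[1-YZ]_+$ with no norm bound, or the ramp loss $1-\mathrm{clip}(YZ)$ with $\|\phi\|\le1$ and $\|w\|\le B$ for some $B\ge Kr$. The zero score has risk one under both losses.

**Theorem 2 (list bounds).** Let $\Gamma$ be the corresponding factor in Thm. 1 with $d=m$. For $0<\beta<1$ with $r\beta^2\ge2\Gamma$, and every integer $1\le L\le K$,

$$(1-\beta)\,p_{\mathrm{list}}\!\left(\frac{2\Gamma m}{\beta^2r}\right)\le R^*(m)\le p_{\mathrm{list}}(L)+\sqrt{\frac{Lr}{m}}+\frac1{\sqrt r}.\tag{3}$$

The risk floor of Anonymous (2026) involves the error of a list of size one, for learners required to select a grouping. Eq. (3) derives a floor of the same kind for learners with no such requirement. Whatever their features, $m$ labels support only about $m/r$ candidates.

The restriction disappears when labels select the grouping. Returning any of the $K2^r$ tasks that fits the labels gives expected classification error at most

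$$\frac{1+r\log2+\log K}{m}.\tag{4}$$

### 3.4 Width requirements beyond groupings

Let $X=(X_1,\dots,X_K)$ have independent blocks, which need not be finite. Candidate $k$ is now any prior over tasks $f_k:\mathcal X_k\to\{\pm1\}$, with $Y=f_k(X_k)$. All maps are assumed measurable. Say that the prior has *entropy at least $E$ at level $\eta$* if

$$\Pr_{f_k}\big(|\langle q,f_k\rangle|>\eta\big)\le e^{-E}\quad\text{whenever }\|q\|_{2}\le1,$$

where the inner product and norm are those of $L_2(X_k)$. In words, no fixed predictor correlates with more than an $e^{-E}$ fraction of its tasks.

**Theorem 3 (general priors).** Suppose $\|\phi\|\le1$, all heads have norm at most $B\ge1$, and $K^{-1}\sum_kv_k^\psi\ge v>0$ for a link $\psi$. Put $\Lambda=\log(eBK/v)$. If every prior has entropy at least $E\ge2\log(1/\eta)$ at a level $0<\eta\le cv/\Lambda$, then

$$d\ge\frac{c\,v^2\,KE}{\Lambda^3\log(1/\eta)}.\tag{5}$$

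For example, let each block be standard Gaussian in $\mathbb R^n$ and each task a uniformly random homogeneous halfspace. For constant $v$ and $n$ at least a sufficiently large multiple of $\Lambda^5$, Eq. (5) gives $d=\Omega(Kn/\Lambda^8)$ (App. B.4). The raw input has width $Kn$.

## 4 Examples and Controls

### 4.1 How many labels do more inputs save?

Let $k^\star$ be uniform, and let $N$ contexts be conditionally iid $\mathcal N(\Delta e_{k^\star},I_K)$. Fix $\alpha\ge0$ and a target risk $0<\varepsilon<1$. Let $K\to\infty$ with $r=K^{\Theta(1)}$ and $N\Delta^2=2\alpha\log K$. For ramp loss, also assume $\log B=K^{o(1)}$. App. D.3 shows that the smallest sufficient label count for frozen linear learners is

$$m^*=r\,K^{[1-\alpha]_++o(1)}.\tag{6}$$

By (4), $O(r/\varepsilon)$ labels suffice at every $\alpha$ when labels select the grouping. That freedom saves a polynomial factor until the contexts nearly identify the grouping.

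### 4.2 An explicit matrix that resists approximate sign representation

Take the product model with $r=n$ and $K=\lfloor n/\log_2n\rfloor$. Its sign matrix has entries $h(x_k)$, at most $2^n$ rows, and $K2^n$ columns. Its VC and dual VC dimensions are therefore $O(n)$.

Suppose unit vectors in $\mathbb R^d$ reproduce 51% of these signs with margin $\gamma\ge2^{-n^{1/4}}$. Set $B=1/\gamma$. The mean clip advantage is at least $0.02$, and $\Gamma=o(n)$. Eq. (2) gives $\Gamma d\ge K(0.0004\,n-\Gamma)$, so for large $n$,

$$d\ge\frac{c\,n^2}{\log^3n\,\log^3(n/\gamma)}.$$

The required width is $n^{2-o(1)}$ for all margins $\gamma=2^{-n^{o(1)}}$.

### 4.3 Does pairwise independence suffice?

The least-squares argument needs only pairwise independence. A standard tensor construction shows that classification is different. Let $(s,x)$ be uniform on $\{\pm1\}\times[4]^t$. For $y\in[4]^t$, set

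$$g_y(s,x)=s\prod_{i=1}^t\big(2\cdot\mathbf 1\{x_i=y_i\}-1\big).$$

These $K=4^t$ binary groupings are balanced and orthogonal, hence pairwise independent. Exact regression needs at least $K$ dimensions.

Choose simplex vectors $a_1,\dots,a_4\in\mathbb R^3$ with $\langle a_u,a_{u'}\rangle=4\cdot\mathbf 1\{u=u'\}-1$. The feature $s\bigotimes_ia_{x_i}$ and head $\bigotimes_ia_{y_i}$ give a score with sign $g_y$ and magnitude at least one. With one constant feature added, every task is classified perfectly at width $3^t+1\le K^{0.8}+1$. Pairwise statistics alone therefore cannot establish additivity for classifiers.

## 5 Conclusion and Limitations

For spread groupings, linear classifiers pay for each candidate they retain. This holds for convex losses with arbitrary weights, and for accuracy with only logarithmic dependence on the margin. In the product model, the label requirement of a frozen linear learner is, up to logarithmic factors, the response count times the number of candidates left plausible by the contexts.

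**Margin.** We do not prove (2) for zero-one loss with arbitrarily small margins. The rounding and Fourier steps both use the norm bound.

**Logarithmic factors.** The factor $\Gamma$ is not optimized, and the bounds are informative only when $r$ exceeds it.

**Candidate overlap.** Thm. 1 needs spread candidates, and Thm. 3 needs independent blocks. Sec. 4.3 shows that overlap can produce polynomial savings.

**Readout class.** Nonlinear heads can escape the width bound. In the product model, the features $(x,1)$ support every task with $O(r)$ ReLU units. Rules that leave the span of the training features can escape the label bound, as (4) shows.

## A From Product Moments to an Additive Budget

We use Bonami's inequality (O'Donnell, 2014, Thm. 9.21). A real polynomial $F$ of degree at most $t$ in independent uniform signs satisfies

$$\|F\|_p\le(p-1)^{t/2}\|F\|_2,\qquad p\ge2.\tag{A1}$$

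It extends to complex coefficients because $\|F\|_p^2\le\|\mathrm{Re}\,F\|_p^2+\|\mathrm{Im}\,F\|_p^2$. Write $\ell=\log(er)$.

**Lemma A1 (additive budget).** Let $b_k:\mathcal X\to[0,1]$ and $H\ge0$. Suppose that, for all $I\subseteq[K]$ and $p\ge2$,

$$\mathbb E\prod_{k\in I}b_k(X)^2\le e^{2H/p}\prod_{k\in I}\frac p{r_k}.\tag{A2}$$

Then the means $\mu_k=\mathbb Eb_k(X)$ obey

$$\sum_k\big[r_k\mu_k^2-12\ell\big]_+\le17\ell^2H.$$

*Proof.* Let $J=\{k:r_k\mu_k^2>12\ell\}$ and $t_k=r_k\mu_k\log2/(2\ell)\le r$. Multiply (A2) by $\prod_{k\in I}t_k^2/p^2$ and sum over $I\subseteq J$:

$$\mathbb E\prod_{k\in J}\left(1+\frac{t_k^2b_k^2}{p^2}\right)\le e^{2H/p}\prod_{k\in J}\left(1+\frac{t_k^2}{pr_k}\right).$$

Taking logarithms and using Jensen's inequality gives

$$\sum_{k\in J}\mathbb E\log\left(1+\frac{t_k^2b_k^2}{p^2}\right)\le\frac1p\left(2H+\sum_{k\in J}\frac{t_k^2}{r_k}\right).$$

Integrate over $2\le p\le r$. Each logarithm on the left is nonnegative, and is at least $\log2$ when $p\le t_kb_k$. Since $t_kb_k\le r$ and $\int_2^rdp/p\le\ell$,

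$$\log2\sum_{k\in J}(t_k\mu_k-2)\le2\ell H+\ell\sum_{k\in J}\frac{t_k^2}{r_k}.$$

Substituting $t_k$ and rearranging yields

$$\sum_{k\in J}\left(r_k\mu_k^2-\frac{8\ell}{\log2}\right)\le\frac{8\ell^2H}{(\log2)^2}.$$

Finally, $8/\log2<12$ and $8/(\log2)^2<17$. ∎

## B Bounded Links: Adding Heads

Here $f_k$ is a random $\{\pm1\}$-valued task from candidate $k$, and $w_k$ is its head. For groupings, $f_k=h\circ g_k$. Assume $\|\phi\|\le1$ and $\|w_k\|\le B$.

### B.1 From links to characters

**Lemma B1.** Fix $s\ge2$. There are numbers $1\le A\le C\log(eBKs)$ and $0\le H\le Cd\log(eBKs)$, and task-dependent vectors $\widetilde w_k$, with the following properties. All sums $\sum_{k\in I}\widetilde w_k$ lie in one fixed set $\mathcal W$ of size at most $e^H$. Moreover,

$$v_k^\psi\le2s^{-1/2}+A\,\mathbb Eb_k(X),\qquad b_k(x):=\Big|\mathbb E_{f_k}f_k(x)\,e^{i\langle\widetilde w_k,\phi(x)\rangle}\Big|.\tag{B1}$$

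*Proof.* Scores lie in $[-B,B]$. Extend $\psi$ from this interval to $[B,3B]$ by $z\mapsto\psi(2B-z)$, and then with period $4B$. The extension is 1-Lipschitz and has total variation at most $4$ per period.

Let $a_j$ be its Fourier coefficient at frequency $\omega_j=\pi j/(2B)$. Then $|a_0|\le1$, and integration by parts gives $|a_j|\le2/(\pi|j|)$ for $j\ne0$. The squared derivative integrates to at most $4$ over a period. Parseval's identity therefore gives $\sum_j\omega_j^2|a_j|^2\le1/B$, that is, $\sum_jj^2|a_j|^2\le4B/\pi^2$.

Put $M=\lceil Bs\rceil$. By Cauchy–Schwarz and the coefficient bound,

$$\sum_{|j|>M}|a_j|\le\sqrt{\frac{4B}{\pi^2}\cdot\frac2M}\le s^{-1/2},\qquad \sum_{|j|\le M}|a_j|\le A:=1+\frac4\pi(1+\log M).$$

The Fourier series converges uniformly to the extension. Hence each candidate has a frequency $\nu_k$, with $|\nu_k|\le\pi s$, such that

$$v_k^\psi\le s^{-1/2}+A\,\big|\mathbb E\,f_k(X)e^{i\langle\nu_kw_k,\phi(X)\rangle}\big|.$$

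Set $\delta=1/(A\sqrt s)$. Let $\widetilde w_k$ be a nearest point to $\nu_kw_k$ in the lattice $(\delta/\sqrt d)\mathbb Z^d$. Rounding changes the exponential by at most $\delta$, which proves (B1).

Take $\mathcal W$ to be the lattice points of norm at most $R=K(\pi sB+1)$. Their lattice cubes are disjoint and lie in the ball of radius $R+\delta$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Thus $|\mathcal W|\le(5(R/\delta+1))^d$, which gives the stated $H$. ∎

### B.2 One summed head predicts a product of labels

**Lemma B2.** Fix $I\subseteq[K]$ and $p\ge2$, and draw the tasks $(f_k)_{k\in I}$ independently. Suppose that every complex $q\in L_2(X)$ satisfies

$$\Big\|\mathbb E_X\,q(X)\prod_{k\in I}f_k(X)\Big\|_p\le\Theta\|q\|_2,\tag{B2}$$

where the left norm is over the tasks. Then $\mathbb E\prod_{k\in I}b_k(X)^2\le e^{2H/p}\Theta^2$.

*Proof.* Put $W=\sum_{k\in I}\widetilde w_k$ and

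$$P(x)=\mathbb E_f\Big[e^{i\langle W,\phi(x)\rangle}\prod_{k\in I}f_k(x)\Big].$$

By independence, $|P|=\prod_{k\in I}b_k$. For each fixed $z\in\mathcal W$, define the random variable

$$F_z=\mathbb E_X\Big[\overline{P(X)}\,e^{i\langle z,\phi(X)\rangle}\prod_{k\in I}f_k(X)\Big].$$

Eq. (B2) gives $\|F_z\|_p\le\Theta\|P\|_2$. Since $W\in\mathcal W$,

$$\|P\|_2^2=\mathbb E_fF_W\le\mathbb E_f\max_{z\in\mathcal W}|F_z|\le\Big(\sum_{z\in\mathcal W}\|F_z\|_p^p\Big)^{1/p}\le e^{H/p}\Theta\|P\|_2 .$$

Hence $\|P\|_2\le e^{H/p}\Theta$. ∎

### B.3 Proof of Theorem 1(a)

For $u=(u_k)_{k\in I}$, let $\Omega_u$ be the event that $g_k(X)=u_k$ for all $k\in I$. Then

$$\mathbb E_X\,q(X)\prod_{k\in I}h_k(g_k(X))=\sum_u\mathbb E[q\mathbf 1_{\Omega_u}]\prod_{k\in I}h_k(u_k).$$

This is a polynomial of degree $|I|$ with orthonormal monomials. By Cauchy–Schwarz and (1), its squared $L_2$ norm is at most

$$\sum_u\Pr(\Omega_u)\,\mathbb E[|q|^2\mathbf 1_{\Omega_u}]\le\|q\|_2^2\prod_{k\in I}r_k^{-1}.$$

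Eq. (A1) gives (B2) with $\Theta^2=\prod_{k\in I}p/r_k$. Apply Lemma B1 with $s=r$. Lemma B2 then supplies (A2).

Squaring (B1) gives $r_k(v_k^\psi)^2\le8+2A^2r_k\mu_k^2$. By Lemma A1,

$$\sum_k\big[r_k(v_k^\psi)^2-8-24A^2\ell\big]_+\le34A^2\ell^2H.$$

The bounds on $A$ and $H$ give (2). ∎

### B.4 General priors and Gaussian halfspaces

*Proof of Thm. 3.* Put $p=E/\log(1/\eta)\ge2$. For real $q$ with $\|q\|_2\le1$, we have $|\langle q,f_k\rangle|\le1$. The entropy condition gives

$$\|\langle q,f_k\rangle\|_p\le\eta+e^{-E/p}=2\eta.$$

Thus $S_k:q\mapsto\mathbb E_{X_k}[q(X_k)f_k(X_k)]$ has norm at most $2\eta$ from $L_2$ to $L_p$. As after (A1), the same bound holds for complex $q$.

These norms multiply across independent blocks. For two blocks, Minkowski's integral inequality with $p\ge2$ gives

$$\|S_1S_2q\|_p\le2\eta\,\big\|\|S_2q\|_{L_2(X_1)}\big\|_{L_p(f_2)}\le2\eta\,\big\|\|S_2q\|_{L_p(f_2)}\big\|_{L_2(X_1)}\le(2\eta)^2\|q\|_2 .$$

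Averaging $q$ over the blocks outside $I$ does not increase its norm. Induction therefore gives (B2) with $\Theta=(2\eta)^{|I|}$.

Apply Lemma B1 with $s=16/v^2$, so that $A\le C\Lambda$ and $H\le Cd\Lambda$. Summing Lemma B2 over all $I$ gives

$$\mathbb E\prod_k(1+b_k^2)\le e^{2H/p}(1+4\eta^2)^K.$$

Use Jensen's inequality and $\log(1+y)\ge y\log2$ on $[0,1]$:

$$\log2\sum_k\mathbb Eb_k^2\le2H/p+4\eta^2K.$$

By (B1), the average of $\mathbb Eb_k$ is at least $v/(2A)$. Hence $\sum_k\mathbb Eb_k^2\ge Kv^2/(4A^2)$. For small enough $c$, the level satisfies $\eta\le v/(8A)$. It follows that $2H/p\ge Kv^2/(10A^2)$, which is (5). ∎

For the Gaussian example, write $f_\theta(x)=\mathrm{sign}\langle\theta,x\rangle$ with $\theta$ uniform on the unit sphere of $\mathbb R^n$. Rotation invariance gives $\langle f_\theta,f_{\theta'}\rangle=\frac2\pi\arcsin\langle\theta,\theta'\rangle$. The cap $\{\theta':\langle\theta,\theta'\rangle\ge t\}$ has measure at most $e^{-nt^2/2}$ (Ball, 1997, Lemma 2.2).

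Fix $\|q\|_2\le1$, and suppose $D=\{\theta:\langle q,f_\theta\rangle>\eta\}$ has measure $a>0$. Then, for $0<t<1$,

$$\eta^2\le\big\|\mathbb E[f_\theta\mid D]\big\|_2^2\le t+e^{-nt^2/2}/a.$$

Taking $t=\eta^2/2$ and treating both signs gives entropy at least $n\eta^4/8-\log(4/\eta^2)$. With $\eta=cv/\Lambda$, Eq. (5) yields the bound in Sec. 3.4.

## C Convex Losses: Multiplying Heads

### C.1 Shrinking outlying heads

**Lemma C1.** Let $(w_h)$ be a finite family in $\mathbb R^d$, with $h$ uniform, and let $\tau\ge1$. There are $c_h\in[0,1]$ such that $\mathbb E(1-c_h)\le d/\tau$ and

$$\max_h|c_h\langle w_h,z\rangle|\le\tau\,\mathbb E_h|c_h\langle w_h,z\rangle|\qquad\text{for all }z\in\mathbb R^d.\tag{C1}$$

*Proof.* For $\epsilon>0$, the map

$$S\mapsto\epsilon I+\tau\,\mathbb E_h\frac{w_hw_h^\top}{1+w_h^\top S^{-1}w_h}$$

continuously sends the compact convex set $\{\epsilon I\preceq S\preceq\epsilon I+\tau\mathbb Ew_hw_h^\top\}$ into itself. Brouwer's theorem gives a fixed point $S$. Set $c_h=(1+w_h^\top S^{-1}w_h)^{-1/2}$.

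We have $c_h^2w_h^\top S^{-1}w_h=1-c_h^2\le1$, so $c_h^2w_hw_h^\top\preceq S$. Multiplying the fixed-point equation by $S^{-1}$ and taking traces gives $d\ge\tau\,\mathbb E(1-c_h^2)\ge\tau\,\mathbb E(1-c_h)$.

Let $\epsilon\to0$ along a sequence on which the finitely many $c_h$ converge. The limit retains the trace bound and satisfies

$$c_h^2w_hw_h^\top\preceq\tau\,\mathbb E_{h'}c_{h'}^2w_{h'}w_{h'}^\top .$$

For $s(h)=c_h\langle w_h,z\rangle$, this gives $\|s\|_\infty^2\le\tau\|s\|_2^2\le\tau\|s\|_\infty\|s\|_1$. ∎

### C.2 Hinge advantage reveals the cell

Apply Lemma C1 to the heads of candidate $k$, with $\tau=d\sqrt r$. Define a linear map $T_k:\mathbb R^d\to\mathbb R^{\mathcal U_k}$ and its alignment with the correct cell:

$$T_kz=\mathbb E_h\big[c_h\langle w_{k,h},z\rangle\,h\big],\qquad b_k(x)=\frac{|\langle T_k\phi(x),e_{g_k(x)}\rangle|}{\|T_k\phi(x)\|}.$$

Set $b_k(x)=0$ when the denominator vanishes. With $A=\sqrt{2e\log(e\tau)}$, we claim

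$$v_k^{\mathrm{hinge}}\le r^{-1/2}+3A\,\mathbb Eb_k(X).\tag{C2}$$

Fix $x$, and write $s(h)=c_h\langle w_{k,h},\phi(x)\rangle$. Let $a$ be a unit vector and $p=2\log(e\tau)$. Hölder's inequality, (C1), and (A1) give

$$\langle T_k\phi(x),a\rangle\le\|s\|_1^{1-1/p}\|s\|_\infty^{1/p}\,\|\langle h,a\rangle\|_p\le\tau^{1/p}\sqrt p\,\|s\|_1\le A\|s\|_1 .$$

Thus $\|T_k\phi(x)\|\le A\|s\|_1$.

Next put $y(h)=h(g_k(x))s(h)$ and $\beta(x)=\mathbb E_h\min\{y,1\}\le1$. Then $\mathbb E_hy=\langle T_k\phi(x),e_{g_k(x)}\rangle\ge\beta(x)$. If $\beta(x)>0$, we also have $\mathbb E_h[-y]_+\le1-\beta(x)<1$, so $\|s\|_1\le\mathbb E_hy+2$. In this case,

$$b_k(x)\ge\frac{\mathbb E_hy}{A(\mathbb E_hy+2)}\ge\frac{\beta(x)}{3A}.$$

The resulting inequality $\beta(x)\le3Ab_k(x)$ is trivial when $\beta(x)\le0$.

Finally, every $c\in[0,1]$ and real $u$ satisfy

$$\min\{cu,1\}\ge c\min\{u,1\}\ge\min\{u,1\}-(1-c).$$

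Shrinking therefore loses at most $d/\tau=r^{-1/2}$ on average:

$$\mathbb E\beta(X)\ge1-\mathbb E[1-YZ]_+-r^{-1/2}.$$

This proves (C2).

### C.3 Proof of Theorem 1(b)

Fix $I$ with $|I|=t$. Let $\Pi$ be the orthogonal projection onto the span of the tensors $\bigotimes_{k\in I}T_kz$, for $z\in\mathbb R^d$. Their coordinates are homogeneous polynomials of degree $t$ in $z$. Hence $\mathrm{tr}\,\Pi\le\binom{d+t-1}{t}$.

Write $e_u=\bigotimes_{k\in I}e_{u_k}$ and $u(x)=(g_k(x))_{k\in I}$. If all $T_k\phi(x)$ are nonzero, their normalized tensor product is a unit vector in the range of $\Pi$. Its inner product with $e_{u(x)}$ has magnitude $\prod_{k\in I}b_k(x)$. Therefore $\prod_{k\in I}b_k(x)^2\le\|\Pi e_{u(x)}\|^2$, and this also holds if some factor vanishes. By (1),

$$\mathbb E\prod_{k\in I}b_k(X)^2\le\sum_u\|\Pi e_u\|^2\prod_{k\in I}r_k^{-1}\le\binom{d+t-1}{t}\prod_{k\in I}r_k^{-1}.$$

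For $p\ge2$, the negative binomial series gives

$$\binom{d+t-1}{t}p^{-t}\le(1-1/p)^{-d}\le e^{2d/p}.$$

Thus (A2) holds with $H=d$. Squaring (C2) gives $r_k(v_k^{\mathrm{hinge}})^2\le2+18A^2r_k\mu_k^2$. By Lemma A1,

$$\sum_k\big[r_k(v_k^{\mathrm{hinge}})^2-2-216A^2\ell\big]_+\le306A^2\ell^2d.$$

Since $A^2\le2e\log(edr)$, this is (2). ∎

## D Attainability and Label Requirements

### D.1 Coarsened retention

Set $d_k=\min\{r,\max\{1,\lceil6rv_k^2\rceil\}\}$. Divide the cells of candidate $k$ into $d_k$ buckets of nearly equal size. Use one constant feature and, for each candidate, the indicators of all but one bucket. The width is

$$1+\sum_k(d_k-1)\le1+6r\sum_kv_k^2.$$

Each head outputs the majority response of the bucket, breaking ties arbitrarily. Scores are $\pm1$, so clip and hinge advantages coincide. Features have norm at most $\sqrt{K+1}$ and heads have norm at most $2\sqrt r$. Rescaling gives the stated $B$.

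If $d_k=r$, the advantage is one. Otherwise $d_k\ge6rv_k^2$. A sum $S_n$ of $n$ uniform signs satisfies

$$\mathbb E|S_n|\ge\frac{(\mathbb ES_n^2)^{3/2}}{(\mathbb ES_n^4)^{1/2}}\ge\sqrt{n/3}$$

by Hölder's inequality. Every bucket has at least $r/(2d_k)$ cells. The advantage is therefore at least $(d_k/r)\sqrt{r/(6d_k)}\ge v_k$. This proves Prop. 1. ∎

### D.2 List bounds

*Proof of necessity in Thm. 2.* Condition on the contexts, training inputs, and learner randomness. Project the features onto the span of the $m$ labeled feature vectors. This preserves all scores, does not increase norms, and gives a representation in $\mathbb R^m$. The learned head is now a function of $(k,h)$, and $h$ is still uniform. Thm. 1 applies.

Each candidate with $v_k\ge\beta$ contributes at least $r\beta^2/2$ to the left side of (2). There are at most $2\Gamma m/(\beta^2r)$ such candidates. Every other candidate has conditional risk at least $1-\beta$, and both losses are nonnegative.

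The inputs and learner randomness carry no further information about $k^\star$. The list therefore misses $k^\star$ with probability at least $p_{\mathrm{list}}(2\Gamma m/(\beta^2r))$.

*Proof of sufficiency.* Choose an optimal list $\mathcal L$ of size $L$. Let $\varphi$ be an orthonormal basis of the additive functions of the coordinates in $\mathcal L$. This space has dimension $D=1+L(r-1)\le Lr$, and symmetry gives $\|\varphi(x)\|^2=D$ for every $x$. Use the moment readout

$$Z(x)=\frac1m\sum_{i=1}^mY_i\langle\varphi(X_i),\varphi(x)\rangle .$$

Its head lies in the required span. After normalizing the features, its norm is at most $D\le Kr$.

Given the contexts and task $f$, the mean of $Z$ is the projection $Pf$ onto the additive space. Moreover, $\mathbb E\|Z-Pf\|_2^2\le D/m$. If $k^\star\in\mathcal L$, then $Pf=f$, which has zero loss. Otherwise $Pf$ is the constant $\bar h=r^{-1}\sum_uh(u)$, whose expected hinge loss is at most $1+r^{-1/2}$. Hinge loss is 1-Lipschitz and dominates ramp loss, so the upper bound in (3) follows. ∎

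For (4), a union bound shows that some task with error above $t$ fits all labels with probability at most $K2^re^{-tm}$. Integrating the minimum of this quantity and one gives the claim.

### D.3 Gaussian contexts

The optimal list consists of the largest coordinates of the summed contexts. After division by $\sqrt N$, the true coordinate is $\sqrt{2\alpha\log K}+\xi$. Here $\xi$ and the other coordinates are independent standard normals. For $\alpha=0$, the rank of the true candidate is simply uniform.

Given $\xi$, the number of larger coordinates is binomial with mean

$$(K-1)\,Q\big(\sqrt{2\alpha\log K}+\xi\big)=K^{1-\alpha+o(1)},$$

uniformly for bounded $\xi$, where $Q$ is the normal right tail. Markov's and Chebyshev's inequalities show that the rank is $K^{[1-\alpha]_++o(1)}$ in probability. The smallest list achieving any fixed error in $(0,1)$ has this size.

For sufficiency, choose $L$ with $p_{\mathrm{list}}(L)\le\varepsilon/3$ and take $m=\lceil9Lr/\varepsilon^2\rceil$. Eq. (3) gives risk at most $\varepsilon$ for large $r$. In particular, $m^*$ is polynomial in $K$, so $\Gamma=K^{o(1)}$ for both losses.

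For necessity, take $\beta=(1-\varepsilon)/2$, which satisfies $r\beta^2\ge2\Gamma$ for large $K$. Eq. (3) gives

$$p_{\mathrm{list}}\!\left(\frac{2\Gamma m^*}{\beta^2r}\right)\le\frac{2\varepsilon}{1+\varepsilon}<1 .$$

Hence $m^*\ge rK^{[1-\alpha]_+-o(1)}$, which proves (6). ∎
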